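# Incomplete replicates in latent variable graphical models: two re-measured variables suffice

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Replicates allow a graphical model to be learned in the presence of latent variables, but existing methods measure all $p$ variables in every replicate. We ask how much of the second replicate is needed. After one complete measurement of each subject, re-measuring two variables per subject identifies the semiparametric exponential family graphical model, whatever the graph and the number of latent variables. Two cannot be lowered to one: for binary data, no fixed number of follow-up visits that each record one variable identifies the graph. We give a one-pass estimator and determine the cost of re-measuring only $m$ variables. For binary models of bounded degree and width whose weakest edge has strength $a$, the minimax number of subjects has order $(p/m)^2a^{-2}\log p$ for every $m\ge2$ if the variables are chosen in advance. If they are chosen sequentially, the order is $(p/m)a^{-2}\log p$ once $m$ exceeds a constant.

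*Some key words:* Estimating equation; Experimental design; Identifiability; Ising model; Minimax lower bound; Planned missingness.

## 1. INTRODUCTION

A follow-up visit is often less thorough than the first. A study may assay thousands of markers at enrolment, and later have enough material for only a small targeted panel. In this paper, we determine when such a fragment of a replicate can remove the effect of latent variables from a graphical model.

Tan et al. (2016) showed that complete replicates do so. Building on the model of Yang et al. (2018), they conditioned on the order statistics of a pair of replicates to obtain a loss function free of the latent variables and the base measures. Jin et al. (2020) allowed correlated replicates and piecewise constant latent effects, again with every variable measured each time. Methods that use no replicates restrict the latent effects instead, through low rank (Chandrasekaran et al., 2012) or small metric entropy (Shah et al., 2022).

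Incomplete measurements have been studied in models without latent variables. Zheng & Allen (2022) treated Gaussian models with unevenly measured pairs, and Dasarathy et al. (2016) chose the measured variables sequentially. For Ising models, Goel et al. (2019) allowed independently missing entries, with a sample size bound exponential in the reciprocal of the observation probability. Jayakumar et al. (2026) used moments whose order grows with the total interaction strength at a node.

However, the loss function of Tan et al. (2016) for a given node involves the second replicate of all its neighbours. One might therefore expect a useful follow-up panel to have to contain a whole neighbourhood, which is unknown and may be large. We show that two variables are enough, even for the complete graph. A weight that uses just one coordinate of the second replicate makes the remaining coordinates of the two replicates exchangeable, and they can then be compared one at a time. We also prove that single variables are not enough, and give matching upper and lower bounds on the number of subjects as a function of the panel size.

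## 2. A MODEL FOR INCOMPLETE REPLICATES

### 2·1. *Review of the latent variable graphical model*

Let $X\in\mathbb R^p$ be observed and let $H$ be latent, with an arbitrary distribution on an arbitrary space. Given $H$, let $X$ have density

$$
p(x\mid H)\propto\exp\Big\{\sum_{j<k}\beta_{jk}x_jx_k+\sum_{j=1}^pf_j(x_j;H)\Big\}\tag{1}
$$

with respect to a product of $\sigma$-finite measures, none concentrated at one point. The real-valued functions $f_j$ are unknown. We set $\beta_{kj}=\beta_{jk}$ and $\beta_k=(\beta_{kj})_{j\ne k}$. The graph joins $j$ and $k$ when $\beta_{jk}\ne0$.

In the model of Tan et al. (2016), the joint density of $(X,H)$ is itself pairwise. It is the case of (1) in which

$$
f_j(x;H)=f_j(x)+\theta_j(H)x\tag{2}
$$

with $\theta_j$ linear. Our upper bounds hold for (1), and our lower bounds are constructed inside their smaller model.

*Assumption* 1. Subjects are independent and identically distributed. Given a subject's $H$, the replicates $X,X',\ldots$ are independent with density (1).

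*Assumption* 2. For all $j$ and $t>0$, $E\exp(t|X_j|)<\infty$.

We consider two examples.

*Example* 1. A binary model of width at most $L$: here $X\in\{0,1\}^p$, $f_j(x;H)=\theta_j(H)x$, and $|\theta_j(H)|+\|\beta_j\|_1\le L$ almost surely for all $j$.

*Example* 2. A Gaussian model: here $(X,H)$ is centred Gaussian, its covariance matrix has eigenvalues in $[1/L,L]$, and $\|\beta_j\|_1\le L$ for all $j$.

### 2·2. *Follow-up panels*

For the $i$th of $n$ subjects, we observe all of $X_i$, but only those coordinates of $X_i'$ that lie in a panel $S_i\subset\{1,\ldots,p\}$ of size at most $m$.

DEFINITION 1. *A design is fixed if the panels are chosen, possibly at random, independently of the data. It is sequential if $S_i$ may depend on $X_i$ and on the data from earlier subjects.*

The uniform design is the fixed design that draws the panels independently and uniformly among sets of size $m$. It re-measures any given pair with probability

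$$
\pi=\frac{m(m-1)}{p(p-1)}.
$$

### 2·3. *From two re-measured variables to an estimating equation*

Fix a node $k$ and a constant $\tau>0$. Write

$$
Z=X_{-k},\quad Z'=X'_{-k},\quad \Delta=Z-Z',\quad D=X_k-X_k',\quad \psi=D\,1(|D|\le\tau).
$$

PROPOSITION 1. *Under Assumption* 1*, for every measurable $\phi\ge0$,*

$$
E\{e^{-D\beta_k^{\mathrm T}Z}\phi(D,Z,Z')\}=E\{e^{-D\beta_k^{\mathrm T}Z}\phi(D,Z',Z)\}.
$$

The weight does not involve $Z'$. This leads to the estimating function

$$
F(b)=-E\big(\psi\,e^{-Db^{\mathrm T}Z}\Delta\big)\qquad(b\in\mathbb R^{p-1}).\tag{3}
$$

However dense $b$ is, the $j$th coordinate of (3) depends only on the distribution of $(X,X_j',X_k')$. In general $F$ is not the gradient of a loss function, but it always points away from the true parameter.

PROPOSITION 2. *Under Assumptions* 1 *and* 2*, $F(\beta_k)=0$ and, for all $u$,*

$$
u^{\mathrm T}F(\beta_k+u)\ge u^{\mathrm T}M(u)u,\qquad
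M(u)=\tfrac12E\big\{\psi^2e^{-D\beta_k^{\mathrm T}Z-Du^{\mathrm T}(Z+Z')/2}\Delta\Delta^{\mathrm T}\big\}.\tag{4}
$$

*Remark* 1. Exponential weights that undo an interaction appear in odds ratio models (Tchetgen Tchetgen et al., 2010) and in interaction screening (Vuffray et al., 2016). Bonhomme (2012) developed the general use of moment conditions to eliminate subject effects. The new point here is that weighting one replicate restores symmetry with the other, most of which need not be observed.

### 2·4. *A one-pass estimator*

Under the uniform design with $m\ge2$, one subject gives the unbiased estimate $G(b)$ of $F(b)$ with coordinates

$$
G_j(b)=-\pi^{-1}1(j,k\in S)\,\psi\,e^{-Db^{\mathrm T}Z}\Delta_j .
$$

We solve the estimating equation by multiplicative weights, used for graphical models by Klivans & Meka (2017). A quadratic correction in the spirit of Catoni (2012) handles the rare large values of $G$. Restarting with thresholding, as in Juditsky et al. (2023), exploits sparsity.

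Let $\mathcal V$ be the set of $2(p-1)$ signed coordinate vectors. The tuning parameters are specified in §3·3.

*Algorithm* 1. Estimation of $\beta_k$.

1. Set $\tilde b=0$.
2. For stages $i=0,\ldots,I$:
   - (a) Set $w_v=1$ for all $v\in\mathcal V$.
   - (b) For $t=1,\ldots,T_i$, set $\bar v_t=\sum_vw_vv/\sum_vw_v$ and $b_t=\tilde b+r_i\bar v_t$. Using a new subject, compute $y_{tv}=G(b_t)^{\mathrm T}(v-\bar v_t)$, and multiply each $w_v$ by $1-\gamma_iy_{tv}+\gamma_i^2y_{tv}^2$.
   - (c) Replace $\tilde b$ by the average of the $b_t$, keeping only its $s$ entries of largest absolute value.
3. Return $\hat\beta_k=\tilde b$.

The same subjects are used for all nodes, and the total computation is $O(np^2)$.

## 3. THEORETICAL RESULTS

### 3·1. *Notation*

We write $\|b\|_0$ for the number of nonzero entries of $b$, and $\Lambda_{\min}$ for the smallest eigenvalue. The positive constants $c$ and $C$ may change from line to line. All proofs are in the Supplementary Material below.

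### 3·2. *Identification*

THEOREM 1. *Among models satisfying Assumptions* 1 *and* 2*, the distributions of $(X,X_j',X_k')$, $j<k$, determine all the $\beta_{jk}$.*

Thus the uniform design with $m=2$ identifies the graph, with no condition on its sparsity or on the dimension of $H$. The next result shows that one visit with two variables cannot be replaced by many visits with one.

THEOREM 2. *For every $K\ge1$, there are two models of the form considered by Tan et al.* (2016)*, each with four binary observed variables and one finitely valued latent variable, such that:*

(i) *$\beta_{12}=0$ in one model and $\beta_{12}\ne0$ in the other;*

(ii) *for all $j_1,\ldots,j_K$, the vector $(X^1,X^2_{j_1},\ldots,X^{K+1}_{j_K})$ has the same distribution in both, where superscripts index replicates.*

Single re-measurements do reveal $E\{\operatorname{cov}(X\mid H)\}$, which determines the graph in the Gaussian case. More generally, they suffice for smooth densities on the whole line, by the integration by parts used in score matching (Hyvärinen, 2005).

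PROPOSITION 3. *Consider models satisfying Assumption* 1 *and* (2)*, with Lebesgue base measures on $\mathbb R$, continuously differentiable $f_j$, and $E\{X_j^2+\dot f_j(X_j)^2\}<\infty$, where the dot denotes a derivative. Among these models, the distributions of $(X,X_j')$, $j=1,\ldots,p$, determine all the $\beta_{jk}$.*

### 3·3. *Parameter estimation*

*Assumption* 3. For every $k$, $\|\beta_k\|_0\le s$ and $\|\beta_k\|_1\le L$. There are $\kappa,V>0$ such that, for every $k$ and $\|u\|_1\le2L$,

$$
\Lambda_{\min}\{M(u)\}\ge\kappa,\qquad \max_jE\big\{\psi^2e^{-2D(\beta_k+u)^{\mathrm T}Z}\Delta_j^2\big\}\le V.
$$

The first inequality plays the role of the Hessian condition in Tan et al. (2016). Both hold in our examples.

PROPOSITION 4. *In Examples* 1 *and* 2 *with maximum degree $s$, Assumption* 3 *holds with $\tau=1$ and with $\kappa$ and $V$ depending only on $L$.*

Given an accuracy $\epsilon$ and an error probability $\delta$, let $\sigma^2=V/\pi$ and $r_i=2^{-i}L$. Let $I\ge0$ be the first index with $r_I\le(8s)^{1/2}\epsilon$, and set

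$$
\ell_i=\log\frac{2^{I-i+3}p^2}{\delta},\qquad T_i=\Big\lceil\frac{2^{16}s^2\sigma^2\ell_i}{\kappa^2r_i^2}\Big\rceil,\qquad\gamma_i=\frac{(\ell_i/T_i)^{1/2}}{2\sigma}.\tag{5}
$$

THEOREM 3. *Suppose that Assumptions* 1–3 *hold, $0<\epsilon\le Ls^{-1/2}$ and $0<\delta<1$. Under the uniform design with $2\le m\le p$, Algorithm* 1 *uses at most*

$$
C\,\frac{V}{\kappa^2}\,\frac{s\log(p/\delta)}{\pi\epsilon^2}
$$

*subjects, where $C$ is an absolute constant. With probability at least $1-\delta$, $\max_k\|\hat\beta_k-\beta_k\|_2\le\epsilon$.*

The error thus has order $\{s\log p/(n\pi)\}^{1/2}$. This is the usual sparse regression rate, with the sample size replaced by the expected number of times that a pair is re-measured. The power of $p/m$ does not grow with the degree.

### 3·4. *The number of subjects needed*

Consider the models of Example 1 with maximum degree at most $s$ and with $|\beta_{jk}|\ge a$ on every edge. Let $n_{\rm fix}(m)$ be the least $n$ for which some fixed design and some estimator recover the graph with probability at least $2/3$, uniformly over this class. Define $n_{\rm seq}(m)$ in the same way for sequential designs.

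THEOREM 4. *There are absolute constants $c,a_0,L_0,p_0>0$, and a constant $C$ depending only on $L$, such that the following hold for $s\ge3$, $L\ge L_0$, $0<a\le a_0$ and $p\ge p_0$.*

(i) *$n_{\rm fix}(1)=n_{\rm seq}(1)=\infty$.*

(ii) *For $2\le m\le p$,*

$$
c\,\frac{p^2}{m^2}\,\frac{\log p}{a^2}\le n_{\rm fix}(m)\le Cs\,\frac{p^2}{m^2}\,\frac{\log p}{a^2}.
$$

(iii) *For $Cs\le m\le p$,*

$$
c\,\frac pm\,\frac{\log p}{a^2}\le n_{\rm seq}(m)\le Cs^3\,\frac pm\,\frac{\log p}{a^2},
$$

*and the lower bound holds for every $m$.*

Both upper bounds are attained in polynomial time. For bounded $s$ and $L$, the sequential design in (iii) needs the same order of follow-up measurements, $nm$, as complete replication. A fixed design needs more by a factor of order $p/m$.

## 4. DISCUSSION

Proposition 1 uses only the conditional distribution of $X_k$ given $Z$ and $H$. Equation (3) therefore also applies to canonical generalised linear models with subject effects, provided that the visits are conditionally independent and identically distributed. At follow-up, one records the response and one covariate.

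Several questions remain. Theorem 4 is sharp in $p$, $m$ and $a$, but does not determine the dependence on $s$ and $L$, or the sequential rate for $2\le m<Cs$. Its lower bounds use $\lfloor p/4\rfloor$ latent variables, and the rates may be smaller when there are few. The tuning in (5) requires bounds on $s$, $L$, $\kappa$ and $V$, and we have not studied numerical performance.

---

# Supplementary material

## S1. PROOF OF PROPOSITIONS 1–3 AND THEOREM 1

### S1·1. *Proof of Proposition* 1

Given $H$, write (1) as $g(x_k)q(z)\exp(x_k\beta_k^{\mathrm T}z)$. The density of $(X,X')$, multiplied by $\exp\{-(x_k-x_k')\beta_k^{\mathrm T}z\}$, equals

$$
g(x_k)g(x_k')\,q(z)q(z')\exp\{x_k'\beta_k^{\mathrm T}(z+z')\}.
$$

This is symmetric in $(z,z')$. Integrate against $\phi$ and then over $H$. □

### S1·2. *Proof of Proposition* 2

All expectations below are finite by Assumption 2 and Hölder's inequality, since $|D|\le\tau$ when $\psi\ne0$. Averaging (3) with the expression obtained from it by Proposition 1 gives

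$$
\begin{aligned}
F(\beta_k+u)&=\tfrac12E\big\{\psi e^{-D\beta_k^{\mathrm T}Z}\big(e^{-Du^{\mathrm T}Z'}-e^{-Du^{\mathrm T}Z}\big)\Delta\big\}\\
&=E\big\{\psi e^{-D\beta_k^{\mathrm T}Z-Du^{\mathrm T}(Z+Z')/2}\sinh(Du^{\mathrm T}\Delta/2)\,\Delta\big\}.
\end{aligned}
$$

This vanishes at $u=0$. Inequality (4) follows from $t\sinh(t/2)\ge t^2/2$ with $t=Du^{\mathrm T}\Delta$. □

### S1·3. *Proof of Theorem* 1

The distribution of $(X,X')$ is equivalent to a product of nondegenerate measures. Hence we can choose $\tau$ with $\mathrm{pr}(\psi\ne0)>0$, and no nonzero linear function of $\Delta$ vanishes almost surely on this event. Thus $M(u)$ is positive definite for all $u$. By Proposition 2, $\beta_k$ is the only zero of $F$. The stated distributions determine $F$, and hence $\beta_k$. □

### S1·4. *Proof of Proposition* 3

Let $s_k(x)=\dot f_k(x_k)+\beta_k^{\mathrm T}x_{-k}$, and let $g$ be smooth with compact support. For almost every $H$, the function $[g(x_j)-E\{g(X_j)\mid H\}]p(x\mid H)$ and its derivative in $x_k$ are integrable. The derivative therefore integrates to zero. The term containing $\theta_k(H)$ vanishes by the centring, so

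$$
E[s_k(X)\{g(X_j)-g(X_j')\}]=-1(j=k)E\{\dot g(X_k)\}.
$$

Take two models with the same observed distributions. The difference of their functions $s_k$ is additive, say $d(x)=\sum_jd_j(x_j)$, with square-integrable components. We have $E[d(X)\{g(X_j)-g(X_j')\}]=0$, and by approximation in $L^2$ we may take $g=d_j$.

Summing over $j$ in the first model gives $E[\operatorname{var}\{d(X)\mid H\}]=0$. The conditional densities are positive, so $d$ is constant. Hence the two vectors $\beta_k$ agree. □

## S2. PROOF OF THEOREM 2

### S2·1. *A linear independence lemma*

Let $P_{\theta,t}$ be the distribution on $\{0,1\}^4$ proportional to $\exp(\sum_{j<k}\beta_{jk}x_jx_k+\theta^{\mathrm T}x)$, where

$$
\beta_{12}=t,\qquad\beta_{13}=\beta_{23}=1,\qquad\beta_{14}=\beta_{24}=2,\qquad\beta_{34}=-\lambda.
$$

For a distribution on $\{0,1\}^4$, let $\mu$ be its mean and let $c_A=E\prod_{j\in A}(X_j-\mu_j)$. Thus $c_\emptyset=1$, and $c_A=0$ when $|A|=1$. For a multi-index $\alpha$, let $\mu^\alpha$ be the corresponding monomial, of degree $|\alpha|$.

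LEMMA S1. *Fix $J$. For all sufficiently large $\lambda$, the quantities $\mu^\alpha c_A$ with $|\alpha|\le J$ and $|A|\ne1$, evaluated at $P_{\theta,0}$, are linearly independent functions of $\theta\in\mathbb R^4$.*

*Proof.* Suppose that they are dependent along a sequence $\lambda\to\infty$. Normalise the coefficients of each relation to have unit length, and pass to a convergent subsequence. We obtain polynomials $q_A$, not all zero and with $q_A=0$ for $|A|=1$, such that

$$
\sum_Aq_A(\mu)c_A=0\tag{S1}
$$

for every limit of distributions $P_{\theta(\lambda),0}$ along the subsequence. We show that every $q_A$ is zero.

*Two families of limits.* Write $y=(x_3,x_4)$, $\mathcal T_0=\{00,10,01\}$ and $\mathcal T_1=\{10,01,11\}$. Holding $\theta$ fixed gives a limit in which $y\in\mathcal T_0$. Holding $\theta-(0,0,\lambda,\lambda)$ fixed gives one in which $y\in\mathcal T_1$. Let $\mathcal T$ be either set. In the limit, $X_1$ and $X_2$ are independent given $y$, with means $U_y(\xi_1)$ and $U_y(\xi_2)$, where

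$$
U_y(\xi)=\frac{e^{x_3+2x_4}}{\xi+e^{x_3+2x_4}},\qquad\xi_j=e^{-\theta_j}.
$$

For any $\xi_1,\xi_2>0$, the other two parameters can be chosen to give $y$ any positive distribution $\rho$ on $\mathcal T$.

For $A\subset\{1,2\}$, define

$$
R_A(y)=\sum_{A'\subset\{3,4\}}q_{A\cup A'}(\mu)\prod_{j\in A'}(x_j-\mu_j).
$$

Put $u_y=U_y(\xi_1)-\mu_1$ and $v_y=U_y(\xi_2)-\mu_2$, where $\mu_j=\sum_y\rho_yU_y(\xi_j)$ for $j=1,2$. Then (S1) becomes

$$
\sum_{y\in\mathcal T}\rho_y\{R_\emptyset(y)+R_1(y)u_y+R_2(y)v_y+R_{12}(y)u_yv_y\}=0.\tag{S2}
$$

For fixed $\rho$, this is a rational identity in $(\xi_1,\xi_2)$. It therefore holds for all real $\xi_1,\xi_2$ away from the poles, including negative values.

*Holding the mean fixed.* Fix $\mu$ with $\mu_1,\mu_2\in(0,1)$ and with $(\mu_3,\mu_4)$ inside the triangle whose vertex set is $\mathcal T$. This determines $\rho$.

The function $\sum_y\rho_yU_y(\xi)$ has three distinct poles. It decreases from $+\infty$ to $-\infty$ between consecutive poles, and from $+\infty$ to $0$ to the right of the last. It therefore equals $\mu_1$ at three distinct points. The three corresponding vectors $\{U_y(\xi)\}_{y\in\mathcal T}$ form a rescaled Cauchy matrix, so they are linearly independent. Hence the three vectors $u$ affinely span the plane $\rho^\perp$. The same holds for $v$.

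With $\mu$ fixed, (S2) is affine in each of $u$ and $v$. It holds for the nine pairs just found, and so for all $u,v\in\rho^\perp$. By scaling $u$ and $v$, its four sums vanish separately. The two linear sums show that $R_1$ and $R_2$ are constant on $\mathcal T$.

For the bilinear sum, write $\mathcal T=\{y,y',y''\}$. Take nonzero $u,v\in\rho^\perp$ supported on $\{y,y'\}$ and $\{y,y''\}$, respectively. This gives $R_{12}(y)=0$, for each $y\in\mathcal T$.

*Combining the families.* These conclusions are polynomial identities in $\mu$ on an open set, so they hold for all $\mu$. The sets $\mathcal T_0$ and $\mathcal T_1$ overlap and cover $\{0,1\}^2$. Thus $R_{12}=0$, and $R_1$ and $R_2$ are constant, on the whole square. The four products $\prod_{j\in A'}(x_j-\mu_j)$ form a basis of the functions on the square. Consequently $q_A=0$ whenever $A$ meets $\{1,2\}$.

Only $q_\emptyset$ and $q_{34}$ remain. The first sum in (S2) is $q_\emptyset+q_{34}\operatorname{cov}(X_3,X_4)$, and the two families give

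$$
q_\emptyset=q_{34}\,\mu_3\mu_4,\qquad q_\emptyset=q_{34}\,(1-\mu_3)(1-\mu_4).
$$

Hence $q_{34}(1-\mu_3-\mu_4)$ is the zero polynomial. So $q_{34}=q_\emptyset=0$, a contradiction. □

### S2·2. *Construction of the models*

We convert linear independence into non-identification by perturbing the latent distribution, as in Chamberlain (2010). Take $J=K+4$, fix $\lambda\ge1$ as in Lemma S1, and let $N$ be the number of functions there.

Choose $\zeta\in\mathbb R^4$ with rationally independent coordinates, and set $\theta=\zeta H$ for $H\in\mathbb R$. The $N$ functions are rational in $e^{\theta_1},\ldots,e^{\theta_4}$. A nonzero polynomial in these variables restricts to a nonzero exponential sum in $H$, because distinct monomials have distinct exponents. The functions therefore remain linearly independent as functions of $H$.

Choose $H_1,\ldots,H_N$ so that the matrix $Q(t)$, whose $l$th column lists the $N$ quantities at $P_{\zeta H_l,t}$, is invertible at $t=0$. Let $\omega(0)$ be the uniform probability vector, and define

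$$
\omega(t)=Q(t)^{-1}Q(0)\omega(0).
$$

For some $a_0\in(0,1]$, this vector is smooth and positive on $[0,a_0]$. Its entries sum to one, because the constant function is among the $N$ functions.

In model $t$, let $H=H_l$ with probability $\omega_l(t)$, and let the replicates have distribution $P_{\zeta H,t}$ given $H$. The joint mass function of $(X,H)$ has the form

$$
\exp\Big\{\sum_{j<k}\beta_{jk}x_jx_k+H\zeta^{\mathrm T}x+f(H)\Big\},
$$

so it belongs to the model of Tan et al. (2016). By construction, none of the $N$ expectations $E(\mu^\alpha c_A)$ depends on $t$.

Given $H$, an outcome of $(X^1,X^2_{j_1},\ldots,X^{K+1}_{j_K})$ has probability $P_{\theta,t}(x)$ times $K$ factors of the form $\mu_j$ or $1-\mu_j$. Expanding the indicator of $x$ around $\mu$ gives

$$
P_{\theta,t}(x)=\sum_{|A|\ne1}c_A\prod_{j\in A}(2x_j-1)\prod_{j\notin A}\mu_j^{x_j}(1-\mu_j)^{1-x_j}.
$$

The conditional probability of the outcome is thus a linear combination of the $N$ quantities, with coefficients free of $t$. Its expectation does not depend on $t$, and models $0$ and $a_0$ prove the theorem. □

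## S3. PROOF OF THE RESULTS IN §3·3

### S3·1. *Proof of Proposition* 4

Let $Y$ follow a binary model of width at most $L$ with fixed fields. Put $v_0=e^L/(1+e^L)^2$ and $\varepsilon_j=Y_j-E(Y_j\mid Y_{-j})$. The residual $\varepsilon_j$ is orthogonal to functions of $Y_{-j}$, and $v_0\le E\varepsilon_j^2\le1/4$. Hence

$$
\operatorname{cov}(v^{\mathrm T}Y,v^{\mathrm T}\varepsilon)\ge v_0\|v\|_2^2.
$$

For $l\ne j$, setting $Y_j$ to zero changes $\varepsilon_l$ by at most $|\beta_{jl}|/4$. It follows that $|E(\varepsilon_j\varepsilon_l)|\le|\beta_{jl}|/4$, and so $E(v^{\mathrm T}\varepsilon)^2\le(1+L)\|v\|_2^2/4$. The Cauchy–Schwarz inequality now gives $\operatorname{var}(v^{\mathrm T}Y)\ge4v_0^2\|v\|_2^2/(1+L)$.

In Example 1, given $(H,X_k,X_k')$, the vectors $Z$ and $Z'$ are independent and follow such models. Also $E(D^2\mid H)\ge2v_0$. Therefore

$$
\Lambda_{\min}\{E(D^2\Delta\Delta^{\mathrm T})\}\ge16v_0^3/(1+L).\tag{S3}
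$$

The exponent in (4) is at least $-3L$. We may thus take $\kappa=8e^{-3L}v_0^3/(1+L)$ and $V=e^{6L}$.

In Example 2, a linear form in $(X,X')$ whose coefficients have bounded $\ell_1$ norm is centred Gaussian with bounded variance. This bounds $V$. If $W$ denotes the exponential factor in (4), it also gives $E\{1(|D|\le1)W^{-1}\}\le C$.

The covariance matrix of $X-X'$ has eigenvalues in $[2/L,2L]$. Hence $E|\psi|\ge c$ and, given $D$, the variable $v^{\mathrm T}\Delta$ is Gaussian with variance at least $2\|v\|_2^2/L$. By the Cauchy–Schwarz inequality,

$$
2v^{\mathrm T}M(u)v\ge\frac{(E|\psi\,v^{\mathrm T}\Delta|)^2}{E\{1(|D|\le1)W^{-1}\}}\ge c\|v\|_2^2,
$$

with constants depending only on $L$. □

### S3·2. *Proof of Theorem* 3

Consider one stage and drop its index. Condition on earlier stages, and suppose that $\|\tilde b-\beta_k\|_1\le r$, as is true initially. Every iterate then satisfies $\|b_t-\beta_k\|_1\le2L$.

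Write $E_t$ for expectation given the data before step $t$. Since $E_tG_j(b_t)^2\le\sigma^2$ and $\|v-\bar v_t\|_1\le2$, Minkowski's inequality gives $E_ty_{tv}^2\le4\sigma^2$. Let

$$
\bar y_{tv}=E_ty_{tv}=F(b_t)^{\mathrm T}(v-\bar v_t).
$$

The weights stay positive, and their weighted average of $y_{tv}$ is zero. Each step therefore multiplies the total weight by a factor with conditional mean at most $1+4\gamma^2\sigma^2$. By Markov's inequality, the final weights satisfy

$$
\log\sum_vw_v\le\ell+4\gamma^2\sigma^2T\tag{S4}
$$

except with probability $2pe^{-\ell}$.

For every real $z$, $(1-z+z^2)^{-1}\le1+z+z^2$. Hence

$$
E_t(1-\gamma y_{tv}+\gamma^2y_{tv}^2)^{-1}\le\exp(\gamma\bar y_{tv}+4\gamma^2\sigma^2).
$$

Iterating shows that $w_v^{-1}\exp(-\gamma\sum_t\bar y_{tv}-4\gamma^2\sigma^2T)$ has mean at most one. Apply Markov's inequality for each $v$, and use (S4). Except with probability $4pe^{-\ell}$,

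$$
\sum_tF(b_t)^{\mathrm T}(\bar v_t-v)\le2\ell/\gamma+8\gamma\sigma^2T=8\sigma(\ell T)^{1/2}\qquad(v\in\mathcal V).
$$

The inequality extends to the convex hull of $\mathcal V$, which contains $(\beta_k-\tilde b)/r$. By (4), Assumption 3 and convexity of the squared norm, the average $\bar b$ of the iterates satisfies

$$
\|\bar b-\beta_k\|_2^2\le\frac{8r\sigma}{\kappa}\Big(\frac\ell T\Big)^{1/2}\le\frac{r^2}{32s}.\tag{S5}
$$

The new centre $\tilde b$ is a closest $s$-sparse vector to $\bar b$, so $\|\tilde b-\beta_k\|_2\le2\|\bar b-\beta_k\|_2$. Since $\tilde b-\beta_k$ has at most $2s$ nonzero entries,

$$
\|\tilde b-\beta_k\|_2\le r(8s)^{-1/2},\qquad\|\tilde b-\beta_k\|_1\le r/2.\tag{S6}
$$

This continues the induction, and gives error at most $\epsilon$ after stage $I$. The failure probability over all stages and nodes is at most $\sum_i4p^2e^{-\ell_i}\le\delta$.

It remains to count subjects. Taking $u$ to be $L$ times a coordinate vector in (4) shows that $\kappa L\le V^{1/2}\le\sigma$. Rounding up in (5) therefore costs at most a factor of two. Also $r_I\ge s^{1/2}\epsilon$, by the condition on $\epsilon$ if $I=0$ and by minimality of $I$ otherwise. Thus

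$$
\sum_iT_i\le\frac{2^{17}s\sigma^2}{\kappa^2\epsilon^2}\sum_{j\ge0}4^{-j}\log(2^{j+3}p^2/\delta)\le C\,\frac{Vs\log(p/\delta)}{\kappa^2\pi\epsilon^2}.\qquad\square
$$

## S4. PROOF OF THEOREM 4

### S4·1. *Lower bounds*

Use the models of §S2·2 with $K=1$. This fixes $a_0$ and an upper bound $L_0$ on their widths. Their degrees are at most three.

In model $t$, the distribution of $(X,X')$ is positive and smooth in $t\in[0,a_0]$, and that of $X$ is free of $t$. The conditional distributions of $X_S'$ given $X$ under models $0$ and $a$ agree if $|S|\le1$. For any $S$, smoothness and positivity bound their Kullback–Leibler divergence in either direction by $C_0a^2$, where $C_0$ is absolute.

Choose $q=\lfloor p/4\rfloor$ disjoint blocks of four nodes, and let the remaining nodes be independent fair coins. Let the blocks be independent, each with its own latent variable. As a prior, assign each block model $0$ or model $a$ by an independent fair coin. Every resulting model is in the class, and recovering the graph requires recovering all $q$ assignments.

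Let $N_g$ be the number of subjects whose panel contains at least two nodes of block $g$, and let $\bar N=q^{-1}\sum_gEN_g$. The design rule does not involve the assignments. Hence the likelihood factorises over blocks, even for a sequential design, and the assignments are independent under the posterior.

Let $\Lambda_g$ be the log likelihood ratio of the true assignment of block $g$ against the other. The chain rule gives $E\Lambda_g\le C_0a^2EN_g$, and $Ee^{-\Lambda_g}=1$. Since $|z|\le z+2e^{-z}$, the average $A=q^{-1}\sum_g|\Lambda_g|$ satisfies

$$
EA\le C_0a^2\bar N+2.
$$

Suppose that the right-hand side is at most $(\log q)/8$. Then $A\le(\log q)/2$ with probability at least $3/4$. On that event, Jensen's inequality bounds the largest posterior probability of a complete assignment by

$$
\prod_g\Big(1-\frac1{1+e^{|\Lambda_g|}}\Big)\le\exp\Big(-\frac12\sum_ge^{-|\Lambda_g|}\Big)\le\exp(-q^{1/2}/2).
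$$

The probability of recovery is then at most $1/4+\exp(-q^{1/2}/2)$, which is less than $2/3$ for large $p$. Successful recovery therefore requires

$$
\bar N\ge c\,a^{-2}\log p.\tag{S7}
$$

If $m=1$, then $\bar N=0$, which proves (i). For any design, $\sum_gN_g\le nm/2$, and (S7) gives the lower bound in (iii).

For a fixed design, choose the blocks uniformly at random. A block contains six pairs, so the average of $\bar N$ over this choice is at most $6n\pi\le6nm^2/p^2$. Some choice of blocks satisfies this bound, and (S7) gives the lower bound in (ii).

### S4·2. *Upper bounds*

Replacing $s$ by $\min(s,\lfloor L/a\rfloor,p)$ does not change the class. We may therefore take $\epsilon=a/3\le Ls^{-1/2}$ and $\delta=1/3$, and threshold the estimates at $a/2$. Since $\pi\ge m^2/(2p^2)$, Theorem 3 and Proposition 4 give the upper bound in (ii).

For (iii), constants may depend on $L$. Fix $k$ and consider the population loss of Tan et al. (2016),

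$$
\mathcal L(b)=E\log\{1+\exp(-Db^{\mathrm T}\Delta)\}.
$$

Interchanging $X_k$ and $X_k'$ reverses the sign of $D$ and multiplies the density by $\exp(-D\beta_k^{\mathrm T}\Delta)$. This shows that $\nabla\mathcal L(\beta_k)$ equals its own negative, and so is zero. The loss is convex, and the entries of its Hessian are at most $1/4$ in absolute value. By (S3), there is $\kappa_1\in(0,1]$ such that

$$
\mathcal L(b)-\mathcal L(\beta_k)\ge\kappa_1\|b-\beta_k\|_2^2\qquad(\|b\|_1\le3L).
$$

Interchanging the two whole replicates gives

$$
\nabla\mathcal L(b)=-2E\Big\{\frac{DZ}{1+\exp(Db^{\mathrm T}\Delta)}\Big\}.\tag{S8}
$$

Thus every coordinate of the gradient can be estimated from a panel containing only $k$ and the support of $b$.

Retain the stages of Algorithm 1, but replace the inner iteration by the Frank–Wolfe method, whose iterates are sparse (Jaggi, 2013). In a stage with centre $\tilde b$ and radius $r$, where $\|\tilde b-\beta_k\|_1\le r$, put

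$$
T=\lceil128s/\kappa_1\rceil,\qquad\eta=\kappa_1r/(128s),\qquad b_0=\tilde b.
$$

For $t=0,\ldots,T-1$, estimate (S8) at $b_t$ by an average $\hat g_t$ over $\lceil8\eta^{-2}(\ell_i+\log T)\rceil$ new subjects. Let $v_t$ minimise $\hat g_t^{\mathrm T}v$ over $\mathcal V$, and set

$$
b_{t+1}=(1-\alpha_t)b_t+\alpha_t(\tilde b+rv_t),\qquad\alpha_t=2/(t+2).
$$

The summands in (S8) lie in $[-2,2]$. By Hoeffding's inequality, all coordinates of all gradient estimates in the stage are accurate to within $\eta$, except with probability $2pe^{-\ell_i}$. On that event, convexity and the Hessian bound show that $h_t=\mathcal L(b_t)-\mathcal L(\beta_k)$ satisfies

$$
h_{t+1}\le(1-\alpha_t)h_t+2\alpha_tr\eta+\alpha_t^2r^2/2.
$$

By induction,

$$
h_T\le\frac{2r^2}{T+2}+2r\eta\le\frac{\kappa_1r^2}{32s}.
$$

Hence $b_T$ satisfies the final bound in (S5), and keeping its $s$ largest entries gives (S6). The total failure probability is again at most $\delta$.

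Summing over stages as in §S3·2, one node uses at most $Cs^2a^{-2}\log p$ subjects. Each iterate has at most $s+T$ nonzero entries, so the node needs panels of size at most $m_0=s+T+1\le Cs$. If $m\ge m_0$, the same subjects can serve $\lfloor m/m_0\rfloor$ nodes at once, using the union of their panels. At most $3pm_0/m$ such groups cover all nodes. The total number of subjects is at most $Cs^3(p/m)a^{-2}\log p$. □
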